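# Tuning-Free Local Extragradient and Tight Lower Bounds for Stochastic Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large convex-concave minimax problems are often solved by $M$ workers that communicate $R$ times and make $K$ stochastic gradient calls each between communications. We determine the dimension-free optimal duality gap in this model, over compact convex domains, up to a universal constant. The result covers smooth, Hölder and nonsmooth problems. The rate is attained by one algorithm, CertAdaSEG, whose only input about the problem is the domain and its diameter. The matching lower bound holds for all randomized algorithms. The best earlier result treated smooth problems, required the smoothness and the noise level to be known, and left a gap of order $\log M$. Our lower-bound technique also removes the factor $\log^2M$ from the bound of Woodworth, Bullins, Shamir and Srebro for smooth convex minimization, as they conjectured.

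## 1 Introduction

Zero-sum games, robust optimization and adversarial training all lead to problems of the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are compact convex sets and $F$ is convex in $x$ and concave in $y$. We study (1) when $M$ workers draw stochastic gradients from a common oracle. Each worker makes $K$ calls in each of $R$ communication rounds, so $T=KR$ calls in all.

Liao, Shen, Duan, Kolar and Tao [1] introduced the adaptive method LocalAdaSEG for this setting. For nonsmooth and $L$-smooth problems respectively, they bound its expected duality gap by

$$\tilde O\Big(\frac{\gamma\bar GD}{\sqrt T}+\frac{\sigma D}{\sqrt{MT}}\Big),\qquad \tilde O\Big(\frac{\sigma D}{\sqrt{MT}}+\frac{D\sqrt M\,\mathcal V_1(T)}{T}+\frac{\gamma^2LD^2}{\sqrt M\,T}+\frac{\gamma\bar GD\sqrt M}{T}\Big).\tag{2}$$

Here $D$ is the size of the domain, $\sigma^2$ is the variance, and $\bar G$ bounds the stochastic gradients almost surely. The factor $\gamma\ge1$ measures the error in a guess of $\bar G$, and $\mathcal V_1(T)$ is the cumulative gradient norm on one worker. Later work has improved the rates, but **three obstacles** remain.

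First, the best known rate needs tuning. Novoselov, Dorn, Dvinskikh and Gasnikov [2] use $L$ and $\sigma$ to choose between minibatch and single-worker extragradient. Making each method adaptive does not make this choice, because the duality gap cannot be evaluated.

Second, the lower bounds that separate $K$ from $R$ weaken as $M$ grows. The loss is $\log(2M)$ for minimax problems [2] and $\log^2M$ for minimization [3]. These bounds leave open whether many workers can together make several rounds' worth of progress in one round. For minimization, Woodworth et al. [3, Section 4] conjectured that the loss can be removed.

Third, those lower bounds concern smooth problems. To our knowledge, the optimal dependence on $K$ and $R$ for nonsmooth and Hölder minimax problems was not known. This leads to the question:

> *What is the optimal rate for (1) under periodic communication, and can it be attained without knowing the regularity or the noise level?*

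We answer both parts. There are three contributions.

**A tuning-free algorithm.** CertAdaSEG (Certified Adaptive Stochastic Extragradient) runs a local sequence and a server sequence side by side, and chooses between them by comparing their final learning rates. It adapts to every modulus of continuity and every variance, with no logarithmic factor (Theorem 1).

**A matching lower bound.** No randomized algorithm improves on this rate by more than a universal constant, even if it knows all the parameters (Theorem 2).

**The conjecture of Woodworth et al.** The same technique proves their conjecture in its original, unconstrained setting (Theorem 3).

## 2 Related Work

Table 1 lists the closest results. Appendix A discusses them further and gives the origins of the tools we use.

| Work | Problem class | Adaptive? | Gap between upper and lower bounds |
|---|---|---|---|
| LocalAdaSEG [1] | smooth or nonsmooth minimax | given the class and a guess of $\bar G$ | upper bounds only |
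| Wang and Kale [4] | smooth monotone operators | no | upper bounds only |
| Novoselov et al. [2] | smooth minimax, unconstrained | no | $\log(2M)$ |
| **Theorems 1 and 2** | minimax, any modulus, compact domain | yes | constant |
| Woodworth et al. [3] | smooth minimization | no | $\log^2M$ |
| **Theorem 3**, with the algorithms of [3] | smooth minimization | no | constant |

*Table 1. Results for homogeneous workers and bounded variance. "Adaptive" means that the smoothness and the variance need not be known.*

## 3 Methodology

### 3.1 Notations and Assumptions

Norms are Euclidean unless marked otherwise. We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Let $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and define

$$\operatorname{DualGap}(z)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$

Fix a measurable selection $G(z)\in\partial_xF(z)\times\partial_y(-F)(z)$. Each oracle call uses a fresh independent sample and returns $\tilde G(z)$, with $\mathbb E\tilde G(z)=G(z)$.

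**Assumption 1 (Bounded Domain).** The diameter of $\mathcal Z$ is at most $D$, where $D>0$.

**Assumption 2 (Bounded Variance).** $\mathbb E\|\tilde G(z)-G(z)\|^2\le\sigma^2$ for all $z\in\mathcal Z$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is nonincreasing.

**Assumption 3 (Regularity).** For some modulus $\omega$, we have $\|G(z)-G(z')\|\le\omega(\|z-z'\|)$ for all $z\ne z'$ in $\mathcal Z$.

Smooth problems have $\omega(r)=Lr$, and Hölder problems have $\omega(r)=L_\nu r^\nu$. Nonsmooth problems with $\|G\|\le\Gamma$ have $\omega\equiv2\Gamma$. Define

$$\Psi(J)=\frac D{\sqrt J}\,\omega\Big(\frac D{\sqrt J}\Big),\qquad \mathcal R=\frac{\sigma D}{\sqrt{MT}}+\min\Big\{\Psi(R),\ \Psi(T)+\frac{\sigma D}{\sqrt T}\Big\}.\tag{3}$$

In the three examples, $\Psi(J)$ equals $LD^2/J$, $L_\nu D^{1+\nu}/J^{(1+\nu)/2}$ and $2\Gamma D/\sqrt J$.

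In an *$(M,K,R)$-algorithm*, every worker makes at most $K$ queries per round. A query is a measurable function of a shared random seed, all answers from earlier rounds, and that worker's earlier answers in the current round. The output may depend on the seed and on all answers. Queries and output lie in the domain, which is known. Our $K$ counts oracle calls, whereas in [1] it counts extragradient steps; this changes only constants.

### 3.2 CertAdaSEG Algorithm

For $\beta\ge0$, let $P_\beta(\tilde z,g)$ minimize $\langle g,u\rangle+\frac\beta2\|u-\tilde z\|^2$ over $u\in\mathcal Z$. For $\beta>0$ this is a projected step with learning rate $1/\beta$. For $\beta=0$ it is a linear minimization, with ties broken by a fixed measurable rule.

One *step* maps a state $(\tilde z,\beta)$ to $(\tilde z^+,\beta^+)$ and produces an *iterate* $z$:

$$\begin{aligned}
&h=\tilde G(\tilde z),\quad z=P_\beta(\tilde z,h),\qquad g=\tilde G(z),\quad \tilde z^+=P_\beta(\tilde z,g),\\
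&e=\langle g-h,z-\tilde z^+\rangle,\qquad q^2=\|z-\tilde z\|^2+\|z-\tilde z^+\|^2,\\
&\beta^+=\beta+\frac{(e-\beta q^2/2)_+}{D^2+q^2/2}.
\end{aligned}\tag{4}$$

**Algorithm 1: CertAdaSEG$(D;K,M,R)$**

1. Set $k=\lfloor K/3\rfloor$, $J_{\rm loc}=kR$ and $J_{\rm srv}=\lfloor R/2\rfloor$. Pick $z_0\in\mathcal Z$. Give the server ($m=0$) and every worker $m\in[M]$ the state $(\tilde z^m,\beta^m)=(z_0,0)$.
2. In each round:
   - Every worker performs $k$ steps (4) on its own state.
   - Every worker also makes $k$ calls at the server's current query point. The server treats the mean of these $Mk$ answers as one oracle call in (4), so it completes one step every two rounds.
   - Every worker replaces $\tilde z^m$ by $\sum_{m'=1}^M\beta^{m'}\tilde z^{m'}/\sum_{m'=1}^M\beta^{m'}$, unless the denominator is zero.
3. Let $\bar z_{\rm loc}$ be the mean of all worker iterates and $\bar z_{\rm srv}$ the mean of the iterates of the $J_{\rm srv}$ completed server steps. From the final states, compute
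$$C_{\rm loc}=\frac{5D^2}{2MJ_{\rm loc}}\sum_{m=1}^M\beta^m,\qquad C_{\rm srv}=\frac{5D^2}{2J_{\rm srv}}\beta^0.$$
4. Output $\hat z=\bar z_{\rm loc}$ if $C_{\rm loc}\le C_{\rm srv}$, and $\hat z=\bar z_{\rm srv}$ otherwise.

**Cost.** In each round a worker makes $3k\le K$ oracle calls and exchanges a constant number of vectors.

**Learning rate and averaging.** The update of $\beta$ is the balance rule of Rodomanov et al. [5] applied to extragradient; see also [6]. The averaging weights are those of LocalAdaSEG.

**Choice of output.** Each of $C_{\rm loc}$ and $C_{\rm srv}$ bounds the gap of its sequence, up to a noise term. The local sequence may have a gap as large as $\sigma D/\sqrt T$. Its noise term, however, is only of order $\sigma D/\sqrt{MT}$, because it pools all workers. The two certificates can therefore be compared without losing the linear speed-up.

### 3.3 Convergence Results

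All proofs are in Appendix B. Let $\mathcal V=\mathbb E\big[\big(\sum_t(\|g_t\|^2+\|h_t\|^2)\big)^{1/2}\big]$, where the sum is over the local steps of worker 1.

**Theorem 1 (Upper Bound).** *Let Assumptions 1–3 hold, with $K\ge3$ and $R\ge2$. The output of Algorithm 1 satisfies*

$$\mathbb E\operatorname{DualGap}(\hat z)\le\frac{26\,\sigma D}{\sqrt{MT}}+19\min\Big\{\Psi(R),\ \Psi(T)+\frac{\sigma D}{\sqrt T},\ \frac{D\mathcal V}T\Big\}\le26\,\mathcal R.$$

**Theorem 2 (Lower Bound).** *There is a universal $c>0$ with the following property. For every modulus $\omega$, all $D,\sigma>0$ and all $M,K,R\ge1$, there is a finite family of problems on a common domain, satisfying Assumptions 1–3, such that every $(M,K,R)$-algorithm has*

$$\mathbb E\operatorname{DualGap}(\hat z)\ge c\,\mathcal R$$

*on some member of the family.*

**Theorem 3 (Smooth Minimization).** *There is a universal $c>0$ with the following property. For all $L,D,\sigma>0$ and $M,K,R\ge1$ there is a dimension $d$ such that every $(M,K,R)$-algorithm on $\mathbb R^d$ has*

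$$\mathbb EF(\hat x)-\min F\ge c\Big(\frac{LD^2}{T^2}+\min\Big\{\frac{\sigma D}{\sqrt{MT}},LD^2\Big\}+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt T}\Big\}\Big)$$

*for some convex $L$-smooth $F$ with a minimizer of norm at most $D$, and some unbiased gradient oracle of variance at most $\sigma^2$.*

This is the bound of [3, Theorem 1] with $R^2\log^2M$ replaced by $R^2$. By the upper bounds in [3, Section 4], the best of minibatch accelerated SGD, single-machine accelerated SGD and the output $0$ is therefore optimal up to a constant.

**Remark 1 (Comparison with LocalAdaSEG).** Theorem 1 needs no bound $\bar G$, no guess of it, and no knowledge of the problem class. If $\bar G$ exists, we may take $\sigma\le\bar G$ and $\omega\equiv2\bar G$. This gives $O(\bar GD/\sqrt T)$, without $\gamma$ or logarithms.

When noise dominates, the first bound in (2) is no better than $\sigma D/\sqrt T$, while ours is $O(\sigma D/\sqrt{MT}+\Gamma D/\sqrt R)$. In the smooth case, the entry $D\mathcal V/T$, measured along our own trajectory, replaces the last three terms of (2) and carries no factor $\sqrt M$. The other two entries need no condition on gradient growth.

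**Remark 2 (Comparison with tuned methods).** For $\omega(r)=Lr$, the rate $\mathcal R$ is that of the better of the two tuned methods in [2, Theorem 4.2]. The drift term $L^{1/3}\sigma^{2/3}D^{4/3}K^{-1/3}R^{-2/3}$ of [4] equals $(LD^2/R)^{1/3}(\sigma D/\sqrt T)^{2/3}$. It is therefore at least $\min\{LD^2/R,\sigma D/\sqrt T\}$.

**Remark 3 (Rounds needed for linear speed-up).** As $M\to\infty$, the worst-case rate $O(\sigma D/\sqrt{MT})$ is attainable if and only if $\Psi(R)=O(\sigma D/\sqrt{MT})$. For Hölder exponent $\nu\in[0,1]$, this means $R=\Omega\big((L_\nu D^\nu\sqrt{MT}/\sigma)^{2/(1+\nu)}\big)$.

**Proof sketch of Theorem 2.** The hard function is a chain whose links must be discovered in order. In [2, 3], one coin flip per query decides whether the next link is revealed. The luckiest of $M$ workers then advances several links in a round, which causes the logarithmic loss.

We instead protect each link by a long sign vector $u$ and reveal each coordinate of $u$ with its own coin. By concentration, no worker sees more than $1/16$ of $u$ in a round. The function reads a block $(v,r)$ of the query through the score $2\langle u,v\rangle-r$, and the domain enforces $\|v\|\le r$. A positive score thus requires correlation above $1/2$ with $u$, and so small a fraction of the coordinates does not provide it. The score is linear, so smoothness and convexity-concavity are preserved.

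Finally, we arrange the blocks in a tree. This keeps the gradient bounded independently of the length of the chain, so one construction serves every modulus.

## 4 Additional Discussions

The results are theoretical, and we report no experiments. As in [1], the workers are homogeneous and $D$ is known.

The domain in Theorem 2 is a specially chosen polytope whose dimension may be exponential in the length of the chain. The theorem settles the model of [1], which allows any compact convex domain. It does not remove the logarithm in the unconstrained minimax model of [2]. Theorem 3 is unconstrained, and its dimension is polynomial in $M,K,R$ and $1+LD/\sigma$.

As in [3], our hard oracles are unbiased and have bounded variance, but they need not be gradients of convex or convex-concave sample functions.

## 5 Conclusion

The optimal rate for stochastic convex-concave problems with periodic communication is (3), up to a universal constant, and one tuning-free algorithm attains it for every modulus. Natural next questions are whether Theorem 2 holds for smooth problems on Euclidean balls, and whether the certificates can be adapted to heterogeneous workers.

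## Appendix A. Related Works

**Stochastic and adaptive minimax algorithms.** Stochastic extragradient was analyzed in [8] and made adaptive in [9]. Adaptation to Hölder smoothness and noise on one machine is developed in [5, 6]. Lemmas 4 and 5 are versions of those arguments, included for completeness. Computable gap bounds of the kind we use go back to [10]. The new part of Theorem 1 is that two such bounds can be compared at the accuracy of all $MT$ samples.

**Distributed minimax algorithms.** Besides the works in Table 1, Dvinskikh et al. [7] treat affine operators. On bounded domains they prove a lower bound of order $\min\{LD^2/(R\log(eM)),\ \sigma^2/(LT)\}$ for zero-respecting methods.

**Lower-bound constructions.** Oracles that reveal a link with small probability come from [11] and are used in [2, 3, 7]. Our saddle function modifies a bilinear chain of the type in [12]. Its domain resembles the sequence form of an extensive game [13]. For Theorem 3 we start from the shifted maximum of [14], with smoothing and a term that hides distant queries, as in [15]. Penalizing queries that are poorly aligned with hidden directions is related to the wall function of [16].

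## Appendix B. Proof of Theorems

**Lemma 4 (One-step analysis).** *For every $u\in\mathcal Z$, a step (4) satisfies*

$$\langle g,z-u\rangle\le\frac\beta2\|\tilde z-u\|^2-\frac{\beta^+}2\|\tilde z^+-u\|^2+\frac52D^2(\beta^+-\beta).$$

*Proof.* The optimality conditions for $\tilde z^+$ and $z$, valid also when $\beta=0$, give

$$\begin{aligned}
\langle g,\tilde z^+-u\rangle&\le\tfrac\beta2\big(\|\tilde z-u\|^2-\|\tilde z^+-u\|^2-\|\tilde z^+-\tilde z\|^2\big),\\
\langle h,z-\tilde z^+\rangle&\le\tfrac\beta2\big(\|\tilde z^+-\tilde z\|^2-q^2\big).
\end{aligned}$$

Adding them, and adding $e$ to both sides, we get

$$\langle g,z-u\rangle\le\tfrac\beta2\big(\|\tilde z-u\|^2-\|\tilde z^+-u\|^2\big)+e-\tfrac\beta2q^2.$$

Since $q^2\le2D^2$, (4) gives $e-\beta q^2/2\le2D^2(\beta^+-\beta)$. Replacing $\beta$ by $\beta^+$ in front of $\|\tilde z^+-u\|^2$ costs at most $D^2(\beta^+-\beta)/2$. ∎

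**Lemma 5 (Growth of $\beta$).** *Consider $J$ steps started from $\beta=0$, where $\tilde z$ may be moved within $\mathcal Z$ between steps. Suppose that step $t$ satisfies $\|g-h\|\le\Lambda\|z-\tilde z\|+\delta_t$, with $\Lambda,\delta_t\ge0$. Then the final value satisfies $\beta\le\Lambda+D^{-1}(\sum_t\delta_t^2)^{1/2}$.*

*Consequently, if Assumption 3 holds and the oracle has variance at most $\bar\sigma^2$, then for every $\rho>0$,*

$$\mathbb E\beta\le\frac{\omega(\rho)}\rho+\frac{\sqrt J}D\big(\omega(\rho)+\sqrt2\,\bar\sigma\big).\tag{5}$$

*Proof.* In step $t$ we have $e\le\Lambda q^2/2+\delta_tq$. The quantity $(\beta-\Lambda)_+$ changes only if $\beta^+>\max\{\beta,\Lambda\}$. In that case (4) gives

$$D^2(\beta^+-\beta)=e-\frac{\beta^+}2q^2\le\delta_tq-\frac{\beta^+-\Lambda}2q^2\le\frac{\delta_t^2}{2(\beta^+-\Lambda)}.$$

Hence

$$(\beta^+-\Lambda)_+^2-(\beta-\Lambda)_+^2\le2(\beta^+-\Lambda)(\beta^+-\beta)\le\delta_t^2/D^2.$$

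Summing over $t$ proves the first claim.

Every modulus satisfies $\omega(r)\le\omega(\rho)(1+r/\rho)$. So we may take $\Lambda=\omega(\rho)/\rho$ and $\delta_t=\omega(\rho)+\|\zeta_t\|$, where $\zeta_t=(g-G(z))-(h-G(\tilde z))$. The two noise terms are orthogonal in $L^2$, so $\mathbb E\|\zeta_t\|^2\le2\bar\sigma^2$. The inequalities of Jensen and Minkowski now give (5). ∎

### B.1 Proof of Theorem 1

Note that $k\ge K/5$, $J_{\rm loc}\ge T/5$ and $J_{\rm srv}\ge R/3$.

**Step 1. The certificates bound the gaps up to noise.** By Jensen's inequality, weighted averaging does not increase $\sum_{m=1}^M\beta^m\|\tilde z^m-u\|^2$. This sum is initially zero. Summing Lemma 4 over workers and steps therefore gives

$$\frac1{MJ_{\rm loc}}\sum_{m,t}\langle g_t^m,z_t^m-u\rangle\le C_{\rm loc}\qquad\text{for all }u\in\mathcal Z.$$

Let $\xi_t^m=G(z_t^m)-g_t^m$. By Lemma 8(i), $\operatorname{DualGap}(\bar z_{\rm loc})\le C_{\rm loc}+E_{\rm loc}$, where

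$$E_{\rm loc}=\frac1{MJ_{\rm loc}}\Big(\Big|\sum_{m,t}\langle\xi_t^m,z_t^m-z_0\rangle\Big|+D\Big\|\sum_{m,t}\xi_t^m\Big\|\Big).$$

Ordered by time and then by worker, both sums have martingale-difference terms. Thus

$$\mathbb EE_{\rm loc}\le\frac{2\sigma D}{\sqrt{MJ_{\rm loc}}}\le\frac{2\sqrt5\,\sigma D}{\sqrt{MT}}.$$

The server's oracle has variance at most $\sigma^2/(Mk)$. The same argument gives $\operatorname{DualGap}(\bar z_{\rm srv})\le C_{\rm srv}+E_{\rm srv}$, with $E_{\rm srv}\ge0$ and $\mathbb EE_{\rm srv}\le2\sqrt{15}\,\sigma D/\sqrt{MT}$. By the output rule,

$$\operatorname{DualGap}(\hat z)\le\min\{C_{\rm loc},C_{\rm srv}\}+E_{\rm loc}+E_{\rm srv}.\tag{6}$$

**Step 2. The certificates are small.** Apply (5) to each worker with $\rho=D/\sqrt T$, and to the server with $\rho=D/\sqrt R$:

$$\begin{aligned}
\mathbb EC_{\rm loc}&\le\tfrac52(5+\sqrt5)\Psi(T)+\tfrac52\sqrt{10}\,\frac{\sigma D}{\sqrt T},\\
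\mathbb EC_{\rm srv}&\le\tfrac52(3+\sqrt3)\Psi(R)+\tfrac52\sqrt{30}\,\frac{\sigma D}{\sqrt{MT}}.
\end{aligned}$$

Next apply Lemma 5 with $\Lambda=0$ and $\delta_t=\|g_t-h_t\|$. By symmetry of the workers, $\mathbb EC_{\rm loc}\le\frac{25\sqrt2}2D\mathcal V/T$.

**Step 3.** Take expectations in (6), and bound the expected minimum by the minimum of the expectations. The coefficient of $\sigma D/\sqrt{MT}$ is at most $\frac52\sqrt{30}+2\sqrt5+2\sqrt{15}<26$. Every other coefficient is below $19$. ∎

### B.2 One Link per Round

Both lower bounds use the following construction. Let $N=R+1$, and let $n,B$ be positive integers.

A *key* is a pair $(b,u)\in[B]\times\{\pm n^{-1/2}\}^n$. An instance is specified by $N$ keys $\theta_i=(b_i,u_i)$. A point $w$ consists of a scalar $s_0$ and finitely many *blocks* $(v_\iota,r_\iota)\in\mathbb R^n\times\mathbb R$.

A *layout* is a rule that assigns to each $i\in[N]$ a block index $\iota_i=\iota_i(\theta_1,\dots,\theta_{i-1},b_i)$, in such a way that $i$ and $b_i$ can be read off from $\iota_i$. The *scores* of $w$ are

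$$s_i(w)=2\langle u_i,v_{\iota_i}\rangle-r_{\iota_i},\qquad i\in[N].$$

Write $Sw=(s_0,s_1(w),\dots,s_N(w))$. The rows of the linear map $S$ are orthogonal, so $\|S\|\le\sqrt5$.

For $\Delta\ge0$, call $H:\mathbb R^{N+1}\to\mathbb R$ a *$\Delta$-chain* if $\nabla H$ is Lipschitz and, for every $j\in[N]$,

$$s_j\le\Delta,\quad s_{j+1}=\dots=s_N=0\quad\Longrightarrow\quad\partial_iH(s)=0\ \text{ for all }i>j.\tag{7}$$

**Lemma 6.** *Let $A,a,\sigma_0>0$ and $\tau\in(0,\infty]$. Let $H$ be a $\Delta$-chain with $\max_{i\in[N]}|\partial_iH(s)|\le a$ whenever $\max_{i\in[N]}|s_i|\le\tau$. There are $n$ and $B$ such that the following holds for every layout.*

*Let $\mathcal Q$ be a set, not depending on the keys, whose points satisfy*

$$\sum_\iota(\|v_\iota\|^2+r_\iota^2)\le A^2,\qquad\|v_\iota\|\le r_\iota+\Delta\ \text{ for all }\iota,\qquad\max_{i\in[N]}|s_i(w)|\le\tau\ \text{ for all keys}.$$

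*Then there are unbiased oracles for $\nabla(H\circ S)$ on $\mathcal Q$, one for each choice of keys, with variance at most $128a^2(K-1)+\sigma_0^2$ and the following property. If the keys are independent and uniform, the output $\hat w$ of every $(M,K,R)$-algorithm on $\mathcal Q$ satisfies*

$$\mathbb P\big(s_N(\hat w)\le\Delta\big)\ge\tfrac12.$$

*Proof.* Let $L_H$ be a Lipschitz constant of $\nabla H$. Put

$$p=\frac1{1+32(K-1)},\qquad p_0=\frac1{4MT},$$

and choose $\kappa>0$ with $5NL_H^2\kappa^2/p_0\le\sigma_0^2$.

**Step 1. The oracle.** Given $w$, obtain $\hat s$ from $Sw$ by rounding $s_1,\dots,s_N$ toward zero to multiples of $\kappa$. Let $\lambda=\nabla H(\hat s)$. Draw a mask $\epsilon\in\{0,1\}^n$ with independent Bernoulli$(p)$ entries, and an independent Bernoulli$(p_0)$ variable $\chi$.

For any $\lambda\in\mathbb R^{N+1}$, define $\mathcal A(\lambda,\epsilon)$ as follows. Start from $S^\top\lambda$, and let $f$ be the largest index in $[N]$ with $\lambda_f\ne0$. Replace the component $2\lambda_fu_f$ in block $\iota_f$ by $2\lambda_f(u_f\odot\epsilon)/p$, where $\odot$ is the entrywise product. If there is no such $f$, change nothing.

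The oracle returns

$$\mathcal A(\lambda,\epsilon)+\frac\chi{p_0}S^\top\big(\nabla H(Sw)-\lambda\big).$$

Its mean is $S^\top\nabla H(Sw)$. The two summands are independent, and rounding toward zero keeps $|\hat s_i|\le\tau$. Hence the variance is at most

$$4a^2\frac{1-p}p+\frac{5NL_H^2\kappa^2}{p_0}\le128a^2(K-1)+\sigma_0^2.$$

**Step 2. An ideal run.** We may assume that every worker makes exactly $K$ queries per round. Run the algorithm a second time with the same seed, keys and masks. In round $j$ of this *ideal run*, answer with $\mathcal A(\lambda^{(j)},\epsilon)$. Here $\lambda^{(j)}$ is $\nabla H(\hat s_0,\dots,\hat s_j,0,\dots,0)$ with its entries beyond $j$ set to zero. Regard the output as the only query of round $N$.

Ideal answers in round $j$ do not involve $\theta_{j+1},\dots,\theta_N$. By induction, the ideal history up to the end of round $j$ is a function of the seed, the masks and $\theta_1,\dots,\theta_j$.

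Call an ideal query $w$ in round $j$ *good* if

$$s_j(w)\le\Delta\qquad\text{and}\qquad|s_i(w)|<\kappa\ \text{ for all }i>j.$$

A good query has $\hat s_j\le\Delta$ and $\hat s_i=0$ for $i>j$, so $\lambda=\lambda^{(j)}$ by (7). Suppose all ideal queries are good and all the variables $\chi$ are zero. Then, by induction over the calls, the real and ideal runs coincide, and $s_N(\hat w)\le\Delta$.

It remains to bound the probability that a given ideal query $w$, in round $j$, is not good.

**Step 3. Later links.** Let $i>j$. Condition on the seed, the masks and $\theta_1,\dots,\theta_{i-1}$. Then $w$ is fixed, and $\iota_i$ is uniform over $B$ distinct blocks. The event $|s_i(w)|\ge\kappa$ requires block $\iota_i$ of $w$ to have norm at least $\kappa/\sqrt5$. At most $5A^2/\kappa^2$ blocks do, so

$$\mathbb P\big(|s_i(w)|\ge\kappa\big)\le\frac{5A^2}{\kappa^2B}.$$

**Step 4. The current link.** Let $I\subseteq[n]$ be the union of the supports of the masks in this worker's earlier calls of round $j$. For the output, $I$ is empty. Coordinates belong to $I$ independently, each with probability at most $(K-1)p\le1/32$. By Hoeffding's inequality,

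$$\mathbb P(|I|>n/16)\le e^{-n/512}.$$

Condition on the seed, the masks, $\theta_1,\dots,\theta_{j-1}$, $b_j$, and the entries of $u_j$ in $I$. This fixes all earlier rounds and the indices $\iota_1,\dots,\iota_j$. The entries of $u_j$ outside $I$ remain independent and uniform.

An earlier answer to this worker in round $j$ depends on $u_j$ only through $\hat s_j$ and $u_j\odot\epsilon$. Indeed, if $\lambda^{(j)}_j\ne0$, then $f=j$ and the mask is applied to $u_j$. The vector $u_j\odot\epsilon$ is fixed by the conditioning. The number $\hat s_j$ lies in a fixed set of at most $Q=1+2\sqrt5A/\kappa$ values. By induction over this worker's calls, $w$ belongs to a list of at most $Q^{K-1}$ points of $\mathcal Q$, and the list is fixed by the conditioning.

Take a point of the list, with block $(v,r)$ at $\iota_j$. By Hoeffding's inequality,

$$\mathbb P\Big(\sum_{l\notin I}u_{j,l}v_l>\tfrac14\|v\|\Big)\le e^{-n/32}.$$

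If $|I|\le n/16$, Cauchy–Schwarz gives $\sum_{l\in I}u_{j,l}v_l\le\frac14\|v\|$. When both sums are at most $\frac14\|v\|$, the score is at most $\|v\|-r\le\Delta$. A union bound over the list gives

$$\mathbb P\big(s_j(w)>\Delta\big)\le e^{-n/512}+Q^{K-1}e^{-n/32}.$$

**Step 5.** There are at most $2MT$ queries, counting the output. The total failure probability is at most

$$MTp_0+2MT\Big(\frac{5NA^2}{\kappa^2B}+e^{-n/512}+Q^{K-1}e^{-n/32}\Big).$$

The first term is $1/4$. Neither $\kappa$ nor $Q$ depends on $n$ or $B$. So the second term is at most $1/4$ for suitable $B=O(1+MTNA^2/\kappa^2)$ and $n=O(K\log Q+\log(2MT))$. ∎

### B.3 Proof of Theorem 2

**Step 1. The chain.** We fix $s_0=0$ and omit it. With $\phi$ from Lemma 7, let

$$H(s)=-s_1+\sum_{i=1}^{N-1}(-1)^{i+1}\phi(s_i,s_{i+1}).$$

This function is convex in the odd coordinates and concave in the even ones. Splitting the sum by the parity of $i$ shows that $\nabla H$ is $6$-Lipschitz. By Lemma 7(ii), $H$ is a $0$-chain. By Lemma 7(iii), $|\partial_iH|\le18$ on $[-3,3]^N$.

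**Step 2. The domain.** Use the layout $\iota_i=(i,b_i,\theta_{i-2},\theta_{i-4},\dots)$, with one block for each possible tuple. The blocks with odd $i$ form $x$, and those with even $i$ form $y$.

For a key sequence $\theta'$, let $z(\theta')$ have the value $(u_i',1)$ in block $\iota_i(\theta')$ for each $i$, and zero in all other blocks. Let $\mathcal Q$ be the convex hull of all the points $z(\theta')$. The $x$-part of $z(\theta')$ depends only on the odd keys and the $y$-part only on the even keys. So $\mathcal Q$ is a product of two polytopes.

Each $z(\theta')$ has squared norm $2N$ and satisfies $\|v_\iota\|\le r_\iota$. Consider its scores under the true keys $\theta$, along one parity class.

- While the keys agree, the score is $1$.
- At the first disagreement, the score is $0$ or $2\langle u_i,u_i'\rangle-1$.
- After that, $\iota_i(\theta')\ne\iota_i(\theta)$, so the score is $0$.

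Each parity class of scores thus has the form

$$1,\dots,1,\ t,\ 0,\dots,0\qquad\text{with }t\in[-3,1],\tag{8}$$

where some parts may be empty. By convexity, $\mathcal Q$ satisfies the conditions of Lemma 6 with $A^2=2N$, $\Delta=0$ and $\tau=3$.

Let $F_0=H\circ S$, which is convex-concave. Let $G_0=(\nabla_xF_0,-\nabla_yF_0)$. An oracle for $\nabla F_0$ is equivalent to one for $G_0$, by a change of sign.

**Step 3. Regularity.** Since $\|S\|^2\le5$, the operator $G_0$ is $30$-Lipschitz. We show that it is also bounded on $\mathcal Q$, independently of $N$.

Let $H_{\rm bil}$ be $H$ with $\phi(s,t)$ replaced by $st$. Pad the scores by setting $\bar s=(\bar s_0,\dots,\bar s_{N+1})=(1,s_1,\dots,s_N,0)$. Then $|\partial_iH_{\rm bil}(s)|=|\bar s_{i+1}-\bar s_{i-1}|$.

At a point $z(\theta')$, each parity class of $\bar s$ still has the form (8), so its total variation is at most $7$. At these points, therefore,

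$$\|\nabla H_{\rm bil}(Sz)\|_1\le14,\qquad\sum_i(s_i(z))_-\le6.$$

Both left-hand sides are convex in $z$, so both bounds hold on all of $\mathcal Q$. Lemma 7(iv) now gives

$$\|\nabla H(Sz)\|_1\le14+4\sum_i(s_i(z))_-\le38.$$

Hence $\|G_0\|\le38\sqrt5<85$ on $\mathcal Q$, and

$$\|G_0(z)-G_0(z')\|\le170\min\{1,\|z-z'\|\}\qquad(z,z'\in\mathcal Q).\tag{9}$$

**Step 4. The gap.** All scores of $z^*=z(\theta)$ equal $1$. There, $\partial_iH=0$ for $i<N$ and $\partial_NH=(-1)^N$. So $G_0(z^*)=-\nabla s_N$ for either parity of $N$. By Lemma 8(ii),

$$\operatorname{DualGap}(z)\ge\langle G_0(z^*),z-z^*\rangle=1-s_N(z).\tag{10}$$

**Step 5. Scaling.** We prove the lower bound

$$c\min\Big\{\Psi(R),\frac{\sigma D}{\sqrt{(K-1)R}}\Big\},\tag{11}$$

where a quotient with denominator zero is $+\infty$. This is trivial if $\omega\equiv0$. Otherwise $\omega$ is positive everywhere, and we set

$$\rho=\frac D{4\sqrt R},\qquad\alpha=\min\Big\{\frac{\omega(\rho)}{170},\frac\sigma{288\sqrt{K-1}}\Big\},\qquad\mathcal Z=\rho\mathcal Q,\qquad F(z)=\alpha\rho F_0(z/\rho).$$

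Take $n$, $B$ and the oracles from Lemma 6, with $a=18$ and $\sigma_0^2=\sigma^2/(2\alpha^2)$. Answer a query $z$ by $\alpha$ times the answer at $z/\rho$. The three assumptions hold:

- The diameter is at most $2\rho\sqrt{2N}\le D$.
- The variance is at most $128\cdot18^2\alpha^2(K-1)+\sigma^2/2\le\sigma^2$.
- By (9), for $r=\|z-z'\|>0$ we have $\|G(z)-G(z')\|\le\omega(\rho)\min\{1,r/\rho\}\le\omega(r)$.

By Lemma 6 and (10), the expected gap averaged over the keys is at least $\alpha\rho/2$. Some fixed choice of keys therefore gives at least this much. Since $\omega(\rho)\ge\omega(D/\sqrt R)/4$, this proves (11).

**Step 6. Combining the bounds.** First, (11) implies the lower bound $c\min\{\Psi(R),\sigma D/\sqrt T\}$.

Second, every $(M,K,R)$-algorithm is also an $(M,1,T)$-algorithm. Applying (11) with these parameters gives the lower bound $c\,\Psi(T)$.

Third, take $\mathcal X=[-D/2,D/2]$, $\mathcal Y=\{0\}$ and $F_\pm(x)=\mp\sigma x/(2\sqrt{MT})$. By Lemma 9, one of these two problems has expected gap at least $\sigma D/(16\sqrt{MT})$.

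Finally,

$$\mathcal R\le\min\Big\{\Psi(R),\frac{\sigma D}{\sqrt T}\Big\}+\Psi(T)+\frac{\sigma D}{\sqrt{MT}}.$$

The family corresponding to the largest of these three terms proves the theorem. ∎

### B.4 Proof of Theorem 3

**Step 1. The chain.** Let $N=R+1$, $\Delta=1/(8N)$ and $\ell_i=-s_i-2i\Delta$ for $0\le i\le N$. Define

$$H(s)=\max_\mu\Big\{\sum_{i=0}^N\mu_i\ell_i-\frac\Delta2\|\mu\|^2\Big\},$$

where $\mu$ ranges over the probability simplex. The maximizer $\mu$ is the projection of $\ell/\Delta$ onto the simplex, and $\nabla H=-\mu$. So $\nabla H$ is $(1/\Delta)$-Lipschitz, $|\partial_iH|\le1$, and

$$\max_i\ell_i-\Delta/2\le H(s)\le\max_i\ell_i.\tag{12}$$

The projection has the form $\mu_i=(\ell_i/\Delta-t)_+$ for a scalar $t$, and every $\mu_j$ is at most $1$. Hence

$$\ell_i\le\ell_j-\Delta\quad\Longrightarrow\quad\mu_i=0.\tag{13}$$

If $s_j\le\Delta$ and $s_i=0$ with $i>j$, then $\ell_i\le-2j\Delta-2\Delta\le\ell_j-\Delta$. So $H$ is a $\Delta$-chain.

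**Step 2. The objective.** Use the layout $\iota_i=(i,b_i)$, and write $x=(x_\iota)\in(\mathbb R^n)^{NB}$. Let $\eta(v)=\sqrt{\|v\|^2+\Delta^2}-\Delta$. This function is convex, $1$-Lipschitz and $(1/\Delta)$-smooth, and $\|v\|-\Delta\le\eta(v)\le\|v\|$. Define a map $w(x)$, which does not depend on the keys, by

$$v_\iota=x_\iota,\qquad r_\iota=\eta(x_\iota),\qquad s_0=5\sqrt N-4\eta(x).$$

Let $F_0(x)=H(Sw(x))$. Every $\ell_i$ is convex in $x$, so $F_0$ is convex.

The function $\ell_0$ is $4$-Lipschitz, and the other $\ell_i$ are $3$-Lipschitz functions of disjoint blocks. So $x\mapsto\ell$ is $5$-Lipschitz. Each $\nabla\ell_i$ is $(4/\Delta)$-Lipschitz. Therefore $\nabla F_0=\sum_i\mu_i\nabla\ell_i$ is Lipschitz with constant $(25+4)/\Delta=232N$.

We use three further facts.

(a) The point with $x_{\iota_i}=u_i$ for all $i$, and zero elsewhere, has every $\ell_i\le-1$. So $\inf F_0\le-1$.

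(b) If $s_N\le\Delta$, then (12) gives $F_0(x)\ge-(2N+\frac32)\Delta\ge-\frac12$.

(c) If $\|x\|>6\sqrt N$, then $\ell_0\ge3\|x\|+\sqrt N-4\Delta\ge\ell_i+\Delta$ for all $i\ge1$. By (13), $F_0(x)=\ell_0-\Delta/2$, which is positive and does not depend on the keys.

By (a) and (c), $F_0$ has a minimizer in the ball $\mathcal B=\{\|x\|\le6\sqrt N\}$.

**Step 3. The oracle.** Apply Lemma 6 to $\mathcal Q=w(\mathcal B)$, with $A^2=72N$, $a=1$ and $\tau=\infty$. For $x\in\mathcal B$, return the answer at $w(x)$ multiplied by the transposed Jacobian of $w$ at $x$. The squared norm of this Jacobian is at most $1+1+16=18$. The resulting oracle is unbiased for $\nabla F_0$ and has variance at most $2304(K-1)+18\sigma_0^2$. For $x\notin\mathcal B$, return the exact gradient.

An algorithm for $F_0$ induces an algorithm on $\mathcal Q$. Queries outside $\mathcal B$ are simulated using (c), and an output outside $\mathcal B$ is replaced by $w(0)$. By Lemma 6, with probability at least $1/2$, either $\hat x\notin\mathcal B$ or $s_N(w(\hat x))\le\Delta$. In both cases, (a)–(c) give $F_0(\hat x)-\min F_0\ge1/2$.

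**Step 4. Scaling.** Let $F(x)=\alpha\rho F_0(x/\rho)$, with

$$\rho=\frac D{6\sqrt N},\qquad\alpha=\min\Big\{\frac{L\rho}{232N},\frac\sigma{68\sqrt{K-1}}\Big\},\qquad\sigma_0^2=\frac{\sigma^2}{36\alpha^2}.$$

Then $F$ is $L$-smooth and has a minimizer of norm at most $D$. The scaled oracle has variance at most $\sigma^2$. For some choice of keys, the expected error is at least

$$\frac{\alpha\rho}4\ge c\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{(K-1)R}}\Big\}.$$

This gives the third term of the theorem. Viewing the algorithm as an $(M,1,T)$-algorithm gives the first.

For the second term, apply Lemma 9 to $F_\pm(x)=\frac{L'}2(x\mp D)^2$, where $L'=\min\{L,\sigma/(2D\sqrt{MT})\}$. One of the two problems has expected error at least $L'D^2/8$. The largest of the three terms is at least a third of their sum. ∎

## Appendix C. Helper Lemmas

**Lemma 7 (A one-sided product).** *Define $\phi:\mathbb R^2\to\mathbb R$ by the following table.*

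| Region | $\phi(s,t)$ | $\nabla\phi(s,t)$ |
|---|---|---|
| $s\ge0,\ t\ge0$ | $st$ | $(t,\ s)$ |
| $-t\le s\le0$ | $st+s^2$ | $(t+2s,\ s)$ |
| $s\le t\le-s$ | $(s^2-t^2)/2$ | $(s,\ -t)$ |
| $t\le\min\{s,0\}$ | $st-t^2$ | $(t,\ s-2t)$ |

*Then:*

(i) *$\phi$ is convex in $s$ and concave in $t$, and $\nabla\phi$ is $3$-Lipschitz.*

(ii) *$\nabla\phi(0,0)=0$, $\nabla\phi(1,1)=(1,1)$, and $\partial_t\phi(s,0)=0$ for $s\le0$.*

(iii) *Both partial derivatives are at most $9$ in absolute value on $[-3,3]^2$.*

(iv) *$\|\nabla\phi(s,t)-(t,s)\|_1\le2(s_-+t_-)$.*

*Proof.* The four sectors cover the plane. On each of their four boundary rays, the two adjacent formulas both vanish and have equal gradients. So $\phi$ is $C^1$. Each piece is convex-concave, with Hessian norm at most $1+\sqrt2$. This proves (i).

Parts (ii) and (iii) can be read from the table. In the four regions, the left side of (iv) equals $0$, $2s_-$, $2s_-$ and $2t_-$. ∎

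**Lemma 8.** (i) *The mean $\bar z$ of $z_1,\dots,z_J\in\mathcal Z$ satisfies*
$$\operatorname{DualGap}(\bar z)\le\max_{u\in\mathcal Z}\frac1J\sum_t\langle G(z_t),z_t-u\rangle.$$

(ii) *For all $z,z'\in\mathcal Z$, we have $\operatorname{DualGap}(z)\ge\langle G(z'),z-z'\rangle$.*

*Proof.* The subgradient inequalities at $z=(x,y)$ and $z'=(x',y')$ give

$$\langle G(z'),z-z'\rangle\le F(x,y')-F(x',y)\le\langle G(z),z-z'\rangle.$$

The left inequality proves (ii). The right one, with Jensen's inequality, proves (i). ∎

**Lemma 9 (Two-point bound).** *Let $F_+$ and $F_-$ be functions of one variable whose derivatives differ by at most $\sigma/\sqrt{MT}$ everywhere. Let the oracle add $\mathcal N(0,\sigma^2)$ noise to the derivative. Then every $(M,K,R)$-algorithm satisfies*

$$\max\{\mathbb P_+(\hat x\le0),\ \mathbb P_-(\hat x\ge0)\}\ge\tfrac14.$$

*Proof.* Each of the at most $MT$ answers contributes at most $1/(2MT)$ to the Kullback–Leibler divergence between the two laws of the history. By Pinsker's inequality, their total variation distance is at most $1/2$. The two probabilities therefore sum to at least $1/2$. ∎
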